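\documentclass[english,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{note}{Note}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On Source Coding with Two Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally decodable source code recovers each source bit from a few bits of the
compressed string. Makhdoumi, Huang, M\'edard and Polyanskiy showed that two
queries, at positions fixed in advance, cannot compress a Bernoulli$(p)$ source
with vanishing block error, however small $p$ is. We ask what changes when the
second position may depend on the first answer. We show that the optimal rate is
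then $\Theta(p^{1/3})$, with absolute constants, for $0<p\le 1/2$. More
precisely: $1)$ rate $6p^{1/3}$ is achievable, and so is a rate below one for
every $p\le 0.01$; $2)$ below a constant multiple of $p^{1/3}$, every code with
two adaptive bit queries decodes correctly with exponentially small probability;
$3)$ at those rates the bit error rate also stays above a positive constant that
depends only on $p$. The converse bounds place no restriction on the encoder or
on the pattern of queries. The result contrasts with the worst-case theory of
set membership, in which two adaptive probes save at most a constant factor once
the number of ones is logarithmic in the length.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Compressed data are often read one symbol at a time, and the cost of a read is
the number of stored bits that it touches. Locally decodable source coding,
introduced in \cite{MHMP}, asks how much compression is possible when this
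number is bounded and the whole block must be correct with high probability.

The first nontrivial case is that of two queries, and there the answer of
\cite{MHMP} is negative. For a Bern$(p)$ source with $p\le 1/2$, a two-query
code with block error below $p^2$ stores at least as many bits as the source has
\cite[Theorem 3]{MHMP}. Thus even a source of almost no entropy cannot be
compressed at all.

That theorem assumes that both positions are chosen before either is read. A
real reader can look at one bit and then decide where to look next. Does the
impossibility come from making only two queries, or from choosing them in
advance? If adaptivity helps, how much compression does it buy?

The worst-case theory suggests that it buys little. To store \emph{every}
$n$-bit string with at most $w$ ones, two adaptive queries need $\Omega(n)$ bits
as soon as $w$ is of order $\log n$ \cite{GR}. A Bernoulli string has a linear
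number of ones. We show that the answer for a random source is nevertheless
quite different, and we determine it up to a constant factor.

\subsection{Contributions}
Let $R^*(p,2)$ be the optimal almost lossless rate of a Bern$(p)$ source when
each source bit is decoded by two adaptive bit queries. Our main result is that,
for all $0<p\le 1/2$,
\begin{equation}\label{eq:main}
2^{-28}\,p^{1/3}\;\le\;R^*(p,2)\;\le\;6\,p^{1/3}.
\end{equation}
The exponent is exact. We have not optimized the constants.

\emph{Achievability:} We give a code in which the first query chooses between a
cell for a row and a cell for a column of a small array. Its rate is below one
for $p\le0.01$, and tends to zero with $p$. We are not aware of an earlier
two-query code of rate below one for any fixed $p$.

\emph{Converse:} The lower bound in \eqref{eq:main} holds for all encoders and
all patterns of queries. It is a strong converse: below that rate, the
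probability of correct decoding is exponentially small in the block length.

\emph{Lossy coding:} Both bounds persist if a positive bit error rate is
allowed, provided that it is below a threshold depending on $p$.

The exponent has the following informal explanation. Call the bit read first a
selector, and the bit read second a cell. Suppose that each stored bit is shared
by $K$ source bits, so that the rate is of order $1/K$. Fixing one selector
exposes $K$ cells, and nearly all of them must hold $0$. Of the $K^2$ source
bits that use these cells, about $pK^2$ are ones. Each of those has to be served
by its other cell, which must then hold $1$ and be hidden by about $K$ more
selectors. So one selector determines about $pK^3$ others, and the chain
reaction sustains itself when $1/K$ falls below $p^{1/3}$. The difficulty in the
converse is that a well-designed decoder could make the chain run into itself.
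We show that each such collision either risks a decoding failure or is too rare
to matter.

\subsection{Related Work}
With more queries, a memoryless source can be compressed close to its entropy.
Mazumdar, Chandar and Wornell \cite{MCW} come within $\epsilon$ of the entropy
with $O(\frac1\epsilon\log\frac1\epsilon)$ queries. Vatedka and Tchamkerten
\cite{VT} combine local decoding with local updates, and Pananjady and Courtade
\cite{PC} study variable-length codes for sparse sequences. Both of these works
allow adaptive queries, but they do not determine what two queries achieve for
a Bernoulli source.

The closest work is on set membership in the bit-probe model, where all strings
with at most $w$ ones must be stored without error. Buhrman, Miltersen,
Radhakrishnan and Venkatesh \cite{BMRV} showed that adaptivity helps with two
probes when $w=2$, and Radhakrishnan, Raman and Rao \cite{RRR} reduced the space
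in that case to $O(n^{2/3})$. Alon and Feige \cite{AF} used graphs of large
girth to obtain space $o(n)$ for $w=o(\log n)$. Garg and Radhakrishnan \cite{GR}
proved the bounds $O(n^{1-1/(4w+1)})$ and
$\Omega(n^{1-1/\lfloor w/4\rfloor})$ on the space. Two-probe schemes with
quantum access are given in \cite{DGPR}. The worst-case lower bounds do not
apply to our problem, since the strings that cannot be stored may be atypical.

We use several ideas from this literature. Treating a two-probe decoder as a
system of implications, and refuting it by forcing one stored bit to both
values, come from \cite{GR}. There the forcing is done by a chosen string along
short cycles. Here it has to be done by a random string. Following implications
as a branching process is standard for random 2-SAT; see \cite{CR} for the
threshold in that model. In our converse the pattern of the clauses is arbitrary
and only the source is random. Our code solves parity equations along a random
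forest, as in the hashing method of Czech, Havas and Majewski \cite{CHM}.

Section \ref{sec:lossless} defines the problem and proves \eqref{eq:main}.
Section \ref{sec:lossy} treats the lossy case, and Section \ref{sec:conclusion}
lists open problems.

\section{Adaptive Locally Decodable Source Coding (ALDSC)}\label{sec:lossless}
We first define the codes. We then give the achievability bound, followed by
the converse. Throughout, $X_1,\dots,X_n$ are i.i.d.\ Bern$(p)$ with
$0<p\le1/2$, and $k\ge1$.

A decoder $g=(g_1,\dots,g_n):\{0,1\}^k\to\{0,1\}^n$ is \emph{adaptively
$t$-local} if each $g_j$ is computed by a decision tree of depth at most $t$.

\begin{definition}
An $(n,k,t,\epsilon)$-ALDSC consists of an encoder $f:\{0,1\}^n\to\{0,1\}^k$
and an adaptively $t$-local decoder $g$ with
$$\PP[g(f(X^n))\ne X^n]\le\epsilon .$$
Let $k^*(n,\epsilon,t)$ be the least $k$ for which such a code exists, and let
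$$R^*(p,t)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac{k^*(n,\epsilon,t)}{n}.$$
\end{definition}

\begin{note}
With the best encoder, the probability of correct decoding is the probability
that $X^n$ lies in the image of $g$. So only the decoder has to be studied.
Randomization does not help, since one can fix its best value, as observed in
\cite{MHMP}.
\end{note}

\subsection{Achievability}

\begin{theorem}\label{th:ach}
For every integer $s\ge1$,
\begin{equation}\label{eq:ach}
R^*(p,2)\le\frac2s+(2s-1)^2\,p\,(1+s^2p).
\end{equation}
\end{theorem}

\emph{Proof:}
Cut the source into $\lfloor n/s^2\rfloor$ blocks, each arranged as an
$s\times s$ array. The fewer than $s^2$ remaining bits are stored as they are.
The codeword $y$ has one \emph{cell} for each row and each column of each block.
It also has $m$ \emph{selectors}, shared by all blocks, and each position $j$ in
a block is assigned a selector $a_j$. To decode position $j$, read $y(a_j)$.
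Output the row cell of $j$ if $y(a_j)=0$, and its column cell otherwise.

Let $\Gamma$ be the bipartite multigraph on blocks and selectors in which
position $j$ is an edge from its block to $a_j$. Two parallel edges count as a
cycle. Given a source string $x$, call $j$ \emph{live} if its row or its column
contains a one.

We claim that $x$ can be encoded if the live edges form a forest. Introduce a
bit $\mu_\beta$ for each block $\beta$, and consider the equations
\begin{equation}\label{eq:forest}
y(a_j)+\mu_\beta=x_j \pmod 2,\quad j\text{ live in }\beta .
\end{equation}
On a forest they can be solved by working outward from a root of each tree.

If $\mu_\beta=0$, put $0$ in all row cells of $\beta$, and put $1$ in exactly
those column cells whose column contains a one. By \eqref{eq:forest}, a live
position with $x_j=1$ reads its column cell, which is $1$. A live position with
$x_j=0$ reads its row cell, which is $0$. If $\mu_\beta=1$, exchange the roles
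of rows and columns. In either case, a position that is not live has $x_j=0$,
and both of its cells hold $0$. This proves the claim.

It remains to choose $\Gamma$. Let $\sigma=(2s-1)^2p(1+s^2p)$, fix
$0<\rho<1$, and take $m=\lceil n\sigma/\rho\rceil$. Choose the $a_j$
independently and uniformly. Let $\Lambda_\beta$ be the number of live positions
in block $\beta$. Each one in the block makes $2s-1$ positions live, so
$$\EE\Lambda_\beta^2\le(2s-1)^2(s^2p+s^4p^2)=s^2\sigma .$$

A cycle of length $2\ell$ is specified by $\ell$ distinct blocks in order and an
ordered pair of distinct positions in each. It requires $\ell$ equalities
between disjoint pairs of the $a_j$, which hold with probability $m^{-\ell}$.
The blocks are independent. Hence the expected number of live cycles of length
$2\ell$ is at most
$$\Big(\frac1m\sum_\beta\EE\Lambda_\beta^2\Big)^{\ell}\le\rho^\ell .$$
In the same way, the expected number of all cycles of length $2\ell$ is at most
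$(ns^2/m)^\ell\le(s^2/\sigma)^\ell$.

Given $\epsilon>0$, choose $r$ with $3\rho^{r+1}/(1-\rho)\le\epsilon$. Put
$M=\sum_{\ell\le r}2\ell(s^2/\sigma)^\ell$, which does not depend on $n$. By
Markov's inequality, some choice of $\Gamma$ has both of the following
properties:
\begin{enumerate}
\item at most $3M$ edges lie on cycles of length at most $2r$;
\item with probability at least $1-\epsilon$ over the source, there is no live
cycle of length greater than $2r$.
\end{enumerate}
Give each edge in 1) a new selector of its own. This destroys all short cycles
and creates none. The resulting code has error at most $\epsilon$, and
$$k\le 2n/s+s^2+m+3M .$$
Letting $n\to\infty$ and then $\rho\to1$ gives \eqref{eq:ach}.
\hfill$\square$

\begin{corollary}\label{cor:ach}
We have $R^*(p,2)\le6p^{1/3}$. Moreover, $R^*(p,2)<0.94$ for $p\le0.01$.
\end{corollary}

\emph{Proof:}
The second claim is \eqref{eq:ach} with $s=3$. For the first, let
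$u=(4p)^{1/3}$. If $u>0.3$, then $6p^{1/3}>1$ and no compression is needed.
Otherwise take $s=\lceil1/u\rceil$. The right side of \eqref{eq:ach} is then at
most
$$2u+u\Big(1+\frac u2\Big)^2\Big(1+\frac{u(1+u)^2}{4}\Big)\le3.5u<6p^{1/3}.$$
\hfill$\square$

\subsection{A Normal Form for General Decoders}
We now turn to the converse. The first step is to reduce every decoder to one
that has only selectors and cells.

\begin{definition}
A \emph{switch system} $\cS$ has a finite set of \emph{elements} and three
disjoint sets of \emph{variables}: selectors $A$, left cells $B$ and right cells
$C$. Each element $j$ contains three variables $a_j\in A$, $b_j\in B$ and
$c_j\in C$. Under an assignment $y$ of bits to the variables, $j$ outputs
$y(b_j)$ if $y(a_j)=0$, and $y(c_j)$ if $y(a_j)=1$.

A string indexed by the elements is \emph{representable} if it is the output of
some assignment. Let $\pi(\cS)$ be the probability that an i.i.d.\ Bern$(p)$
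string is representable. The \emph{degree} of a variable is the number of
elements containing it.
\end{definition}

We write $\cS-Q$ for the system obtained by deleting a set $Q$ of elements. A
representable string remains representable in $\cS-Q$ when its coordinates in
$Q$ are deleted.

\begin{lemma}\label{lem:normal}
Let $g:\{0,1\}^k\to\{0,1\}^n$ be adaptively $2$-local, and let $K\ge1$ be an
integer. There is a switch system with $n$ elements, degrees at most $K$, and at
most $5k+4+3n/K$ variables, in which every output of $g$ is representable.
\end{lemma}

\emph{Proof:}
We may assume that each tree makes a first query. Each of its two subtrees then
computes a constant, a stored bit, or the complement of a stored bit. There are
$2k+2$ such functions. Let $A$ be the set of stored positions, and let $B$ and
$C$ be two copies of this set of functions. The tree of $g_j$ specifies $a_j$,
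$b_j$ and $c_j$. A stored string gives a value to every variable, and this
assignment has the same output as $g$.

Now replace each variable of degree $\Delta>K$ by $\lceil\Delta/K\rceil$ copies
of degree at most $K$. Representable strings stay representable, because all
copies may take the same value. The degrees sum to $3n$, so at most $3n/K$
variables are added.
\hfill$\square$

For the rest of the paper, fix
\begin{equation}\label{eq:LK}
L=\lceil2^{19}p^{-1/3}\rceil,\qquad K=128L .
\end{equation}
The next lemma finds either a small obstruction or a subsystem in which every
variable has its own supply of source bits.

\begin{lemma}\label{lem:core}
Suppose that $\cS$ has at most $V$ variables and more than $8LV$ elements. Then
at least one of the following holds.
\begin{enumerate}
\item[(i)] Some pattern of bits on at most six elements occurs in no
representable string.
\item[(ii)] There is a nonempty subsystem in which distinct elements with the
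same selector have distinct left cells and distinct right cells. Moreover, each
variable $v$ occurring in it has two \emph{bundles} $E_0(v)$ and $E_1(v)$. Each
bundle consists of $L$ elements of the subsystem that contain $v$, and all
bundles of all variables are pairwise disjoint.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Assume that (i) fails. Call a selector $a$ \emph{right-tied} if two elements
with selector $a$ have the same right cell. Fix one such pair for each
right-tied selector. If the pair outputs different bits, then $y(a)=0$. Call all
other elements with right-tied selectors \emph{spare}.

Suppose that two spare elements $j,j'$ have the same left cell. Prescribe
different bits on the pair fixed for $a_j$, on the pair fixed for $a_{j'}$, and
on $j,j'$. The first two conditions force $y(a_j)=y(a_{j'})=0$, so $j$ and $j'$
output the same bit. This contradicts the third condition and gives (i).
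Therefore the spare elements have distinct left cells, and at most $2|A|+|B|$
elements have right-tied selectors.

Define left-tied selectors symmetrically. At most $2|A|+|C|$ elements have
left-tied selectors. Delete all elements with a tied selector of either kind.
This removes at most $4V$ elements.

Next, as long as some variable has positive degree less than $6L$, delete all
elements containing it. This removes at most $6LV$ elements. Since
$4V+6LV\le8LV$, a nonempty subsystem remains, and every variable occurring in it
has degree at least $6L$.

Each element contains three variables. Hence every set $U$ of occurring
variables meets at least $2L|U|$ elements. By Hall's theorem, each variable can
be given $2L$ elements that contain it, with no element given twice. Split these
into two bundles.
\hfill$\square$

\subsection{Propagation from One Selector}
The following lemma is the main step. It tests a value of one selector by
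reading source bits one at a time. The more bits the test reads, the less likely
the value is to survive. Let
$$\nu=\frac{p}{24L^2}.$$

\begin{lemma}\label{lem:prop}
Suppose that $\cS$ has degrees at most $K$ and satisfies (ii) of Lemma
\ref{lem:core}. Let $w$ be a selector of the subsystem, and let $z\in\{0,1\}$.
There is an adaptive procedure that reads $T_z\ge1$ source bits, all from the
bundles $E_z(\cdot)$, and ends as either \emph{refuted} or \emph{open}, with the
following properties.
\begin{enumerate}
\item If it ends as refuted, no assignment with $y(w)=z$ outputs $X$.
\item $\EE\big[\one\{\text{open}\}\,e^{\nu T_z}\big]\le1$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
Complementing all selectors and exchanging $B$ with $C$ exchanges the two values
of $z$. So we take $z=0$, and ``bundle'' means $E_0(\cdot)$.

\emph{The procedure.}
We maintain sets $A'\subseteq A$, $B'\subseteq B$ and $C'\subseteq C$.
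Initially $A'=\{w\}$, and the other two are empty. When a variable enters $A'$
or $B'$, the elements of its bundle become \emph{pending}. This includes the
bundle of $w$ at the start.

A right cell is \emph{spent} if it lies in $C'$, or if more than $L/2$ elements
of its bundle have their selectors in $A'$. A spent cell stays spent.

At each step, take the first pending element $j$ in a fixed order, remove it
from the pending set, and read $X_j$.
\begin{itemize}
\item \emph{Selector step:} $j$ is in the bundle of $a_j\in A'$. If $b_j\in B'$
and $X_j=1$, stop as refuted. If $b_j\notin B'$ and $X_j=0$, add $b_j$ to $B'$.
\item \emph{Cell step:} $j$ is in the bundle of $b_j\in B'$. If $c_j$ is spent,
call the step \emph{wasted} and do nothing more. If $c_j$ is not spent and
$X_j=1$, add $c_j$ to $C'$ and read its whole bundle. For every $i$ in that
bundle with $X_i=0$, add $a_i$ to $A'$.
\end{itemize}
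If nothing is pending, stop as open. The bundles are disjoint and each is used
at most once. So every bit is read at most once, and is Bern$(p)$ given the past
when it is read.

\emph{Proof of 1).}
Suppose that $y$ outputs $X$ and $y(w)=0$. We show by induction that $y=0$ on
$A'\cup B'$. In a selector step, $y(a_j)=0$ gives $y(b_j)=X_j$. This justifies
the addition to $B'$ and rules out a refutation. In a cell step with $X_j=1$, we
have $y(b_j)=0\ne X_j$, and hence $y(c_j)=1$. An element $i$ with right cell
$c_j$ and $X_i=0$ cannot output that cell, so $y(a_i)=0$.

\emph{A potential.}
Let $N_A$ and $N_B$ count the pending elements from bundles of selectors and of
left cells, respectively. Let $W$ count the wasted steps so far. Define
$$\Phi=\frac p2N_A+\frac{2p}L(N_B+W)-\frac{pL}4|A'|-256p\,|C'| .$$
Initially $\Phi=pL/4>0$. We claim that
$$Z=\one\{\text{not refuted}\}\,e^{-\Phi}$$
is a supermartingale. We bound the expected factor by which a step multiplies
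$Z$, using
\begin{equation}\label{eq:elem}
1-e^{-u}\ge\tfrac12\min\{u,1\},\qquad u\ge0 .
\end{equation}

For a selector step with $b_j\in B'$, the expected factor is
$(1-p)e^{p/2}\le1$.

For a selector step with $b_j\notin B'$, the count $N_B$ grows by $L$ with
probability $1-p\ge1/2$. By \eqref{eq:elem}, the expected factor is
$$e^{p/2}\big(1-(1-p)(1-e^{-2p})\big)\le e^{p/2}(1-p/2)\le1 .$$

A wasted step leaves $\Phi$ unchanged.

Finally, consider a cell step that is not wasted. The bundle of $c_j$ has
$r\ge L/2$ elements whose selectors lie outside $A'$. These selectors are
distinct, by (ii). So if $X_j=1$, the number $G$ of new selectors is
Binomial$(r,1-p)$. Put $\theta=pL/4$. The change in $\Phi$ is
$$-\frac{2p}L+\one\{X_j=1\}\,(\theta G-256p).$$
Let $\lambda=\frac L{16}\min\{\theta,1\}=\min\{pL^2/64,\,L/16\}$. By
\eqref{eq:elem},
$$\EE e^{-\theta G}=\big(1-(1-p)(1-e^{-\theta})\big)^r\le e^{-2\lambda}.$$
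By \eqref{eq:LK} we have $256p\le\lambda$ and $pL^3\ge256$. The latter gives
$$1-e^{-\lambda}\ge\tfrac12\min\{pL^2/64,\,1\}\ge 2/L .$$
The expected factor is therefore at most
$$e^{2p/L}\big(1-p+pe^{-\lambda}\big)\le e^{2p/L}(1-2p/L)\le1 .$$
This proves the claim. The number of steps is bounded, so $\EE Z\le1$ at the end
of the procedure.

\emph{Proof of 2).}
Consider the final state when the procedure ends as open. Then $N_A=N_B=0$. At
most $K|A'|$ elements have their selectors in $A'$, and the bundles are
disjoint. So the number of spent cells is at most
$$|C'|+\frac{2K}L|A'|=|C'|+256|A'| .$$
Each wasted step uses a different element whose right cell is spent. Hence
$W\le K(|C'|+256|A'|)$. Since $2pK/L=256p$ and $L\ge2^{19}$, we get
$$\Phi\le2^{16}p\,|A'|-\frac{pL}4|A'|\le-\frac{pL}8|A'| .$$

There are at most $L|A'|$ selector steps, and so at most $L^2|A'|$ cell steps.
Each cell step reads at most $L$ further bits. Thus $T_0\le3L^3|A'|$, which
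gives $\nu T_0\le pL|A'|/8\le-\Phi$. Therefore
$\EE[\one\{\text{open}\}e^{\nu T_0}]\le\EE Z\le1$.
\hfill$\square$

\subsection{Converse for a General Encoder and Decoder}
We now apply the two tests repeatedly. A test that reads many bits uses up much
of the system, and Lemma \ref{lem:prop} pays for this with a correspondingly
small probability of survival.

\begin{proposition}\label{prop:exp}
There is $\kappa>0$, depending only on $p$, such that every switch system with
$N$ elements, at most $V$ variables and degrees at most $K$ satisfies
$$\pi(\cS)\le e^{-\kappa(N-8LV)} .$$
\end{proposition}

\emph{Proof:}
Let $\eta=(1-e^{-\nu})^2$, and choose an integer $S\ge1$ with
$2e^{-\nu S/2}\le\eta/2$. Then choose $0<\kappa\le\nu/2$ so small that
\begin{equation}\label{eq:kappa}
(1-\eta)e^{2\kappa S}\le1-\frac\eta2,\qquad(1-p^6)e^{6\kappa}\le1 .
\end{equation}
Fix $V$ and use induction on $N$. Write $\tau=e^{-\kappa(N-8LV)}$. If
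$N\le8LV$, then $\tau\ge1$ and there is nothing to prove. Assume that $N>8LV$.

We use the following observation. Suppose that an adaptive procedure reads
$T\ge1$ source bits, and that its transcript determines an event $F$. Given a
transcript in which the set $Q$ was read, the unread bits are i.i.d.\ Bern$(p)$.
If $X$ is representable, they are representable in $\cS-Q$. The induction
hypothesis thus gives
\begin{equation}\label{eq:step}
\PP[F,\ X\text{ representable}]\le\tau\,\EE\big[\one_F\,e^{\kappa T}\big].
\end{equation}

Apply Lemma \ref{lem:core}. In case (i), read the at most six bits concerned,
and let $F$ be the event that they avoid the forbidden pattern. That pattern has
probability at least $p^6$. By \eqref{eq:step} and \eqref{eq:kappa},
$$\pi(\cS)\le\tau(1-p^6)e^{6\kappa}\le\tau .$$

In case (ii), fix a selector $w$ of the subsystem and consider both procedures
of Lemma \ref{lem:prop}. If $X$ is representable, at least one of them ends as
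open. So one of the following three events occurs:
\begin{align*}
F_*&=\{\text{for some }z,\text{ procedure }z\text{ is open and }T_z\le S\},\\
F_z&=\{\text{procedure }z\text{ is open and }T_z>S\},\quad z=0,1 .
\end{align*}

Each procedure ends as open with probability at most $e^{-\nu}$, since
$T_z\ge1$. The two are independent, because they use disjoint bundles. Hence
$\PP[F_*]\le1-\eta$. The event $F_*$ is determined by running each procedure for
at most $S$ reads. So \eqref{eq:step} gives
$$\PP[F_*,\ X\text{ representable}]\le\tau(1-\eta)e^{2\kappa S}
\le\tau\Big(1-\frac\eta2\Big).$$

For $F_z$, run procedure $z$ alone. Since $\kappa\le\nu/2$, Lemma
\ref{lem:prop} and \eqref{eq:step} give
\begin{align*}
\PP[F_z,\ X\text{ representable}]
&\le\tau e^{-\nu S/2}\,\EE\big[\one\{\text{open}\}e^{\nu T_z}\big]\\
&\le\tau\eta/4 .
\end{align*}
Adding the three bounds yields $\pi(\cS)\le\tau$.
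\hfill$\square$

\begin{theorem}\label{th:conv}
Let $g:\{0,1\}^k\to\{0,1\}^n$ be adaptively $2$-local, with
$k\le2^{-28}p^{1/3}n$. For every encoder $f$,
$$\PP[g(f(X^n))=X^n]\le e^{-\kappa n/2},$$
where $\kappa>0$ depends only on $p$.
\end{theorem}

\emph{Proof:}
By \eqref{eq:LK} we have $K\le2^{27}p^{-1/3}$, so $k\le n/(2K)$. The system of
Lemma \ref{lem:normal} has at most $9k+3n/K\le8n/K$ variables. Take $V=8n/K$.
Then $8LV=n/2$, and Proposition \ref{prop:exp} gives the bound.
\hfill$\square$

\begin{corollary}\label{cor:main}
For all $0<p\le1/2$,
$$2^{-28}p^{1/3}\le R^*(p,2)\le6p^{1/3}.$$
For every fixed $0<\epsilon<1$, the same bounds hold for the lower and upper
limits of $k^*(n,\epsilon,2)/n$.
\end{corollary}

\emph{Proof:}
Combine Corollary \ref{cor:ach} with Theorem \ref{th:conv}.
\hfill$\square$

For small $p$, the rate with two adaptive queries is thus far below the
non-adaptive rate, which is one. It is also far above the entropy $h(p)$, which
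is of order $p\log(1/p)$.

\section{Adaptive Locally Decodable Lossy Source Coding (ALDLSC)}\label{sec:lossy}
Block error is a demanding criterion, since a single wrong bit counts as a
failure. We now show that the converse does not depend on this choice.

\begin{definition}
An $(n,k,t,d)$-ALDLSC consists of an encoder $f:\{0,1\}^n\to\{0,1\}^k$ and an
adaptively $t$-local decoder $g$ with
$$\frac1n\sum_{j=1}^n\PP[g_j(f(X^n))\ne X_j]\le d .$$
Let $R^*(p,t,d)$ be the upper limit, as $n\to\infty$, of the least possible
value of $k/n$.
\end{definition}

\begin{theorem}\label{th:lossy}
There is $\delta>0$, depending only on $p$, such that every $(n,k,2,d)$-ALDLSC
with $k\le2^{-28}p^{1/3}n$ has $d\ge\delta$.
\end{theorem}

\emph{Proof:}
Choose $0<\delta\le1/4$ with $h(\delta)\ln2\le\kappa/8$, where $h$ is the binary
entropy in bits. Let $\cS$ be the system used in the proof of Theorem
\ref{th:conv}. If the decoder errs on the set $Q$, then the source bits outside
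$Q$ are representable in $\cS-Q$.

For a fixed $Q$ with $|Q|\le\delta n$, Proposition \ref{prop:exp} bounds the
probability of this event by $e^{-\kappa n/4}$. There are at most
$2^{h(\delta)n}$ such sets. So the probability of making at most $\delta n$
errors is at most $e^{-\kappa n/8}$, and
$$d\ge\delta\,(1-e^{-\kappa n/8}).$$
Placing $r$ copies of the code side by side preserves its rate, locality and
distortion. We may therefore replace $n$ by $rn$ and let $r\to\infty$.
\hfill$\square$

\begin{corollary}
With $\delta$ as in Theorem \ref{th:lossy}, every $0<d<\delta$ satisfies
$$2^{-28}p^{1/3}\le R^*(p,2,d)\le6p^{1/3}.$$
\end{corollary}

\emph{Proof:}
The lower bound is Theorem \ref{th:lossy}. The upper bound follows from
Corollary \ref{cor:ach}, since block error at most $d$ implies bit error rate at
most $d$.
\hfill$\square$

\section{Conclusion and Future Work}\label{sec:conclusion}
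We studied the compression of a Bern$(p)$ source, $0<p\le1/2$, when each bit is
decoded by two adaptive bit queries. The results and the remaining questions are
as follows.
\begin{itemize}
\item Almost lossless source coding:
\begin{itemize}
\item The optimal rate is $\Theta(p^{1/3})$. The impossibility theorem of
\cite{MHMP} therefore depends on choosing the queries in advance.
\item Below a constant multiple of $p^{1/3}$, correct decoding has exponentially
small probability.
\item We have not determined the leading constant, or the optimal exponent of
$p$ for three or more adaptive queries. We also do not know whether
$R^*(p,2)<1$ for every $p<1/2$, or whether compression stops at a critical bias.
\end{itemize}
\item Lossy source coding:
\begin{itemize}
\item The optimal rate remains $\Theta(p^{1/3})$ for all bit error rates below a
positive threshold depending on $p$.
\item The order of $R^*(p,2,d)$ for larger $d$ is left open.
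\end{itemize}
\end{itemize}

\begin{thebibliography}{11}
\bibitem{MHMP}
A.~Makhdoumi, S.-L. Huang, M.~M\'edard, and Y.~Polyanskiy, ``On locally
decodable source coding,'' arXiv:1308.5239, 2013.

\bibitem{GR}
M.~Garg and J.~Radhakrishnan, ``Set membership with a few bit probes,'' in
\emph{Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2015.

\bibitem{MCW}
A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Local recovery in data compression
for general sources,'' in \emph{Proc. IEEE International Symposium on
Information Theory (ISIT)}, 2015.

\bibitem{VT}
S.~Vatedka and A.~Tchamkerten, ``Local decode and update for big data
compression,'' arXiv:1909.06444, 2019.

\bibitem{PC}
A.~Pananjady and T.~A. Courtade, ``Compressing sparse sequences under local
decodability constraints,'' arXiv:1504.02063, 2015.

\bibitem{BMRV}
H.~Buhrman, P.~B. Miltersen, J.~Radhakrishnan, and S.~Venkatesh, ``Are
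bitvectors optimal?'' \emph{SIAM Journal on Computing}, vol.~31, no.~6,
pp.~1723--1744, 2002.

\bibitem{RRR}
J.~Radhakrishnan, V.~Raman, and S.~S. Rao, ``Explicit deterministic
constructions for membership in the bitprobe model,'' in \emph{Proc. European
Symposium on Algorithms (ESA)}, 2001.

\bibitem{AF}
N.~Alon and U.~Feige, ``On the power of two, three and four probes,'' in
\emph{Proc. ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2009.

\bibitem{DGPR}
S.~Dhamapurkar, M.~Garg, M.~Paraashar, and J.~Radhakrishnan, ``Optimal
compression with quantum retrieval,'' arXiv:2610.06702, 2026.

\bibitem{CR}
V.~Chv\'atal and B.~Reed, ``Mick gets some (the odds are on his side),'' in
\emph{Proc. IEEE Symposium on Foundations of Computer Science (FOCS)}, 1992.

\bibitem{CHM}
Z.~J. Czech, G.~Havas, and B.~S. Majewski, ``An optimal algorithm for generating
minimal perfect hash functions,'' \emph{Information Processing Letters},
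vol.~43, no.~5, pp.~257--264, 1992.
\end{thebibliography}

\end{document}
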